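\documentclass[a4paper]{elsarticle}
\usepackage[top=0.75in,bottom=0.75in,left=1.0in,right=1.0in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Almost-Global Attitude Tracking with Second Order Moment Dynamics:\\ A Proof from One Lyapunov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Raj, Banavar, Abhishek and Kothari for the nominal, constant inertia model of the swiveling biplane-quadrotor. As in their work, the attitude error is weighted by a symmetric positive definite matrix with distinct eigenvalues. The desired equilibrium of the tracking error dynamics is shown to be almost-globally asymptotically stable for all positive gains. One Lyapunov inequality is used twice. Along a single solution, it gives convergence to an equilibrium. Its quadratic part, applied to the difference of two solutions, shows that the states trapped near an undesired equilibrium meet each line of a fixed direction at most once, and so have measure zero. The proof needs no eigenvalues of the linearized attitude dynamics, no invariant manifold theorem and no cascade theorem.
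\end{abstract}
\end{frontmatter}

\section{Introduction}

Continuous time-invariant feedback cannot make an attitude globally asymptotically stable \cite{bhat}. The usual goal is therefore \emph{almost-global asymptotic stability}: the desired equilibrium is asymptotically stable and attracts every initial state outside a set of measure zero. Raj et al.\ \cite[Theorem 1]{raj} state this property for their attitude tracking controller for a tailsitter, the swiveling biplane-quadrotor. Their closed loop consists of a rigid body under proportional-derivative control, driven by a moment error that obeys a damped second order equation.

Previous proofs of such results first show that solutions approach the equilibria, and then discard the undesired equilibria by invariant manifold theory. Koditschek \cite{koditschek} developed this approach for dissipative mechanical systems. Lee \cite{lee} added a cross term to the energy of a rigid body, proved the undesired equilibria unstable by Chetaev's theorem, and appealed to the dimension of their stable manifolds. Angeli and Praly \cite{angeli} treated perturbed systems with a strictly decreasing Lyapunov function, assuming an unstable eigenvalue at each unstable equilibrium. Suboti\'c et al.\ \cite{subotic} deduced such an eigenvalue from Lyapunov conditions and then quoted a measure zero theorem. Welde et al.\ \cite{welde} proved a general theorem for cascades, which rests on chain recurrence for asymptotically autonomous semiflows and on the stable manifold theorem. Recently, Geyer et al.\ \cite{geyer} combined a Lyapunov inequality of the type used below with a separate eigenvalue assumption and center-stable manifolds.

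\subsection{Proof Motivation}
The proof in \cite{raj} linearizes a twelve dimensional system at four equilibria, reports the signs of the real parts of the eigenvalues without deriving them, and invokes stable manifolds and LaSalle's principle. Its Lyapunov candidate can increase. For this reason it asks that the angular velocity error be overdamped and decay more slowly than the moment error, although the theorem is stated for all positive gains. The cascade theorem of \cite{welde} avoids such restrictions. To apply it, however, one must supply almost-global stability of the unforced attitude loop, hyperbolicity of its equilibria, its chain recurrent set, and boundedness of the forced solutions.

Both routes construct stable manifolds, which is more than the conclusion requires. A measurable set is null as soon as no two of its points differ by a multiple of some fixed nonzero vector. This is a statement about pairs of solutions, and it follows from the same Lyapunov inequality that proves convergence.

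\subsection{Contribution}
We prove the theorem of \cite{raj}, under its original hypotheses and for all positive gains, along these lines. Beyond linear algebra and basic facts about differential equations, we use only the inverse function theorem, Barbalat's lemma, Lyapunov's direct method and Fubini's theorem. Neither lemma of \cite{raj} is assumed.

The individual devices are known. The critical points of the error function go back to Chillingworth et al.\ \cite{chillingworth}, and the cross term is standard \cite{lee}. Indefinite quadratic forms that are monotone along differences of solutions appear in the work of Smith \cite{smith} and Lewowicz \cite{lewowicz}, as the cone condition in Zgliczy\'nski's proof of the stable manifold theorem \cite{zgliczynski}, and in the dominance theory of Forni and Sepulchre \cite{forni}. Slicing an exceptional set by lines is familiar from monotone systems \cite{hirsch}. The simplification here is to take the Hessian of the global Lyapunov function as the quadratic form. Its monotonicity then needs no further estimate on the dynamics, and one rotation about a fixed axis shows that it has a negative direction.

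Sec.~\ref{sec:model} recalls the error dynamics and finds its equilibria. Sec.~\ref{sec:stability} proves the Lyapunov inequality and the theorem, and Sec.~\ref{sec:conclusion} concludes.

\section{Attitude Error Dynamics} \label{sec:model}

Throughout, $\norm{\cdot}$ is the Euclidean norm or its operator norm, and $\hat a b=a\times b$. The inertia $J$ and the weight $P$ are constant symmetric positive definite $3\times3$ matrices. As in \cite{raj}, $P$ has distinct eigenvalues $p_1,p_2,p_3$. We denote corresponding orthonormal eigenvectors by $v_1,v_2,v_3$.

\subsection{Kinematics}
Let the attitude and its smooth reference satisfy $\dot R=R\hat\omega$ and $\dot R_d=R_d\hat\omega_d$. The errors $R_e\triangleq R_d^TR$ and $e_\omega\triangleq\omega-R_e^T\omega_d$ obey $\dot R_e=R_e\hat e_\omega$. Define $\psi(R_e)\in\mathbb R$ and $e_R(R_e)\in\mathbb R^3$ by
\begin{equation*}
\psi\triangleq\tfrac12\tr\big(P(I-R_e)\big),\qquad
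\hat e_R\triangleq\tfrac12\big(PR_e-R_e^TP\big).
\end{equation*}
Along any curve with $\dot R_e=R_e\hat e_\omega$,
\begin{equation}\label{eq:kin}
\dot\psi=e_R^Te_\omega,\qquad
\frac{d}{dt}\hat e_R=\tfrac12\big(PR_e\hat e_\omega+\hat e_\omega R_e^TP\big),\qquad
\norm{\dot e_R}\le\norm{P}\norm{e_\omega}.
\end{equation}
The first formula uses $\tr(\hat a\hat b)=-2a^Tb$, and the third follows from the second by taking Frobenius norms. For $\{i,j,k\}=\{1,2,3\}$, evaluating the trace in the basis $v_1,v_2,v_3$ gives
\begin{equation}\label{eq:axis}
\psi(e^{\theta\hat v_i})=\tfrac12(p_j+p_k)(1-\cos\theta).
\end{equation}

\begin{lemma}[Critical attitudes, cf.\ \cite{chillingworth}]\label{lem:crit}
The map $e_R:SO(3)\to\mathbb R^3$ vanishes exactly on $\Theta=\{I,e^{\pi\hat v_1},e^{\pi\hat v_2},e^{\pi\hat v_3}\}$, and is a local diffeomorphism at each of these points.
\end{lemma}

\begin{proof}
We have $e_R=0$ exactly when $S=PR_e$ is symmetric, and this holds on $\Theta$. Conversely, if $S$ is symmetric, then $S^2=SS^T=P^2$. So $S$ commutes with $P^2$, whose eigenvalues are distinct. In the basis $v_1,v_2,v_3$ it is therefore diagonal, with entries $s_i=\pm p_i$. Thus $R_e=P^{-1}S$ is a diagonal rotation, that is, $R_e\in\Theta$. By \eqref{eq:kin}, the differential of $\hat e_R$ at this point multiplies the $(j,k)$ entry of the skew matrix $\hat e_\omega$, in the same basis, by $(s_j+s_k)/2$. This factor is nonzero for $j\ne k$, so the inverse function theorem applies.
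\end{proof}

\subsection{Dynamics}
The nominal model of \cite{raj} is $J\dot\omega+\omega\times J\omega=M$, $\ddot M=u$. Its controller is
\begin{equation}\label{eq:control}
\begin{gathered}
u=\ddot M_d-D\dot M_e-KM_e,\qquad M_e\triangleq M-M_d,\\
M_d\triangleq-k_Re_R-k_\omega e_\omega+\omega\times J\omega-J(\hat e_\omega R_e^T\omega_d-R_e^T\dot\omega_d),
\end{gathered}
\end{equation}
where $D=\diag(2\zeta_i\Omega_i)$, $K=\diag(\Omega_i^2)$, and the gains $k_R,k_\omega,\zeta_i,\Omega_i$ are positive. Substitution gives the error dynamics
\begin{equation}\label{eq:err}
\dot R_e=R_e\hat e_\omega,\qquad
J\dot e_\omega=-k_Re_R-k_\omega e_\omega+M_e,\qquad
\ddot M_e+D\dot M_e+KM_e=0.
\end{equation}
We write
\begin{equation*}
z\triangleq(M_e,\dot M_e),\qquad
x\triangleq(R_e,e_\omega,z)\in SO(3)\times\mathbb R^9,\qquad
y\triangleq(e_R,e_\omega,z)\in\mathbb R^{12}.
\end{equation*}
The last equation of \eqref{eq:err} reads $\dot z=Az$. The matrix $e^{At}$ decays exponentially, since the roots of $\lambda^2+2\zeta_i\Omega_i\lambda+\Omega_i^2$ have negative real parts. The pair $(e_\omega,z)$ solves a linear equation with the bounded input $e_R$, and $SO(3)$ is compact. Hence \eqref{eq:err} generates a flow of diffeomorphisms $\Phi_t$, $t\in\mathbb R$.

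The equilibria are the states with $y=0$. By Lemma~\ref{lem:crit} they are
\begin{equation*}
x_0=(I,0,0,0),\qquad x_i=(e^{\pi\hat v_i},0,0,0),\quad i=1,2,3,
\end{equation*}
and $y$ is a smooth coordinate system near each of them.

\section{Attitude Stability} \label{sec:stability}

In this section we add a cross term to the energy, so that it decreases strictly away from the equilibria, and deduce the theorem from the resulting inequality.

\subsection{Lyapunov Function}
The positive definite quadratic form $W(z)\triangleq\int_0^\infty\norm{e^{A\tau}z}^2d\tau$ satisfies $\dot W=-\norm{z}^2$. Define
\begin{equation}\label{eq:V}
V\triangleq\kappa\,\psi+\tfrac12e_\omega^TJe_\omega+\epsilon\,e_R^TJe_\omega+\gamma W(z),
\end{equation}
where
\begin{equation*}
\epsilon=\frac{k_\omega}{2\norm{P}\norm{J}},\qquad
\kappa=k_R+\epsilon k_\omega,\qquad
\gamma=1+\frac1{k_\omega}+\frac{\epsilon}{2k_R}.
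\end{equation*}
These constants belong to the analysis and place no restriction on the gains.

\begin{lemma}[Lyapunov inequality]\label{lem:V}
The sublevel sets of $V$ are compact, and there is $c>0$ such that every solution of \eqref{eq:err} satisfies
\begin{equation}\label{eq:main}
\dot V\le-c\norm{y}^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\psi$ and $e_R$ are bounded, $V$ is a positive definite quadratic form in $(e_\omega,z)$ plus terms of at most linear growth. This gives compactness. When \eqref{eq:V} is differentiated, the terms in $e_R^Te_\omega$ cancel by the choice of $\kappa$, leaving
\begin{equation*}
\dot V=-\epsilon k_R\norm{e_R}^2-k_\omega\norm{e_\omega}^2-\gamma\norm{z}^2
+\epsilon\,\dot e_R^TJe_\omega+e_\omega^TM_e+\epsilon\,e_R^TM_e.
\end{equation*}
By \eqref{eq:kin}, Young's inequality and $\norm{M_e}\le\norm z$, the last three terms are at most
\begin{equation*}
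\frac{k_\omega}{2}\norm{e_\omega}^2,\qquad
\frac{k_\omega}{4}\norm{e_\omega}^2+\frac{1}{k_\omega}\norm z^2,\qquad
\frac{\epsilon k_R}{2}\norm{e_R}^2+\frac{\epsilon}{2k_R}\norm z^2,
\end{equation*}
respectively. Thus \eqref{eq:main} holds with $c=\min\{\epsilon k_R/2,\,k_\omega/4,\,1\}$.
\end{proof}

\subsection{Almost-Global Stability}

\begin{theorem}\label{thm:main}
Let $J$ and $P$ be symmetric positive definite, and let $P$ have distinct eigenvalues. For all $k_R,k_\omega,\zeta_i,\Omega_i>0$, the equilibrium $x_0=(I,0,0,0)$ of the error dynamics \eqref{eq:err} produced by the controller \eqref{eq:control} is asymptotically stable. The initial states that it does not attract form a closed, nowhere dense set of measure zero in $SO(3)\times\mathbb R^9$.
\end{theorem}

\begin{proof}
We use \eqref{eq:main} first for one solution and then for two.

\medskip
\noindent\emph{Step 1: every solution converges to an equilibrium, and $x_0$ is asymptotically stable.}
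By Lemma~\ref{lem:V}, each forward solution stays in a compact set, so $\norm y^2$ is integrable on $[0,\infty)$ and has bounded derivative. Such a function tends to zero (Barbalat's lemma). The solution therefore approaches the set of four equilibria and, being continuous, converges to one of them.

We have $V(x_0)=0$, and $V(x_i)>0$ for $i=1,2,3$ by \eqref{eq:axis}. From any other state, $V$ decreases strictly to one of these four values. Hence $V>0$ except at $x_0$. Also $\dot V<0$ in a punctured neighborhood of $x_0$, so $x_0$ is asymptotically stable by Lyapunov's direct method.

\medskip
\noindent\emph{Step 2: each of $x_1,x_2,x_3$ attracts only a null set.}
Use the coordinates $y$ near $x_i$, and write \eqref{eq:err} as $\dot y=f(y)$, with $f(0)=0$. We have $\nabla V(0)=0$, because $d\psi$ vanishes where $e_R=0$ and the other terms of \eqref{eq:V} are quadratic in $y$. Let $H$ be the Hessian of $V$ at $0$. Let $a$ be the velocity at $\theta=\pi$, in these coordinates, of the curve $\theta\mapsto(e^{\theta\hat v_i},0,0,0)$. On this curve $V=\kappa\psi$, so differentiating \eqref{eq:axis} twice gives
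\begin{equation}\label{eq:neg}
a^THa=-\tfrac12\kappa(p_j+p_k)<0.
\end{equation}

Inequality \eqref{eq:main} says that $\nabla V(y)^Tf(y)\le-c\norm y^2$. Put $y=\tau\xi$, divide by $\tau^2$ and let $\tau\to0$. With $f'$ denoting the Jacobian, we get
\begin{equation}\label{eq:quad}
\xi^THf'(0)\,\xi\le-c\norm\xi^2\qquad\text{for all }\xi\in\mathbb R^{12}.
\end{equation}
Choose a closed ball $B$ about $0$, inside the chart, on which $\norm{H}\norm{f'(y)-f'(0)}\le c$. Then $\xi^THf'(y)\,\xi\le0$ for all $y\in B$ and all $\xi$.

Let $N$ be the closed set of states whose forward solutions remain in $B$. Take two solutions $y_1,y_2$ starting in $N$, and put $\xi=y_1-y_2$. Since $B$ is convex,
\begin{equation*}
\frac{d}{dt}\,\xi^TH\xi=2\int_0^1\xi^THf'(y_2+\tau\xi)\,\xi\,d\tau\le0.
\end{equation*}
By Step 1, both solutions tend to $0$, the only equilibrium in $B$. So $\xi^TH\xi$ is nonincreasing with limit zero, and is therefore nonnegative at $t=0$. That is,
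\begin{equation}\label{eq:cone}
(q_1-q_2)^TH(q_1-q_2)\ge0\qquad\text{for all }q_1,q_2\in N.
\end{equation}
By \eqref{eq:neg} and \eqref{eq:cone}, each line parallel to $a$ contains at most one point of $N$. By Fubini's theorem, $N$ is null. A solution converging to $x_i$ eventually remains in $B$, so it starts in $\bigcup_{n\in\mathbb N}\Phi_{-n}(N)$. This union is null, because diffeomorphisms preserve null sets.

\medskip
By the two steps, the states not attracted to $x_0$ form a null set. The region of attraction of an asymptotically stable equilibrium is open, so this null set is closed, and hence nowhere dense.
\end{proof}

\subsection{Discussion}
The following remarks are not needed for Theorem~\ref{thm:main}. They show, under the same hypotheses, that the proof also gives the dimension bound and the local rate usually obtained by linearization, and that the initial moment error may be fixed arbitrarily.

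\begin{remark}
The exceptional set has Hausdorff dimension at most $11$, so it is also thin in the dimensional sense used in \cite{raj}. Write $q_1-q_2=\tau a+b$ with $a^THb=0$. Then \eqref{eq:cone} gives $\tau^2|a^THa|\le\norm H\norm b^2$. Thus $N$ is a Lipschitz graph over a subset of a hyperplane, and the exceptional set is covered by countably many diffeomorphic images of such graphs.
\end{remark}

\begin{remark}
The equilibrium $x_0$ is locally exponentially stable. The derivation of \eqref{eq:quad} applies at $x_0$ as well, and shows that the Hessian of $V$ there is nonsingular. It is positive definite because $x_0$ is a minimum. So $V$ is comparable to $\norm y^2$ near $x_0$, and \eqref{eq:main} gives exponential decay.
\end{remark}

\begin{remark}
For every fixed $(M_e(0),\dot M_e(0))$, almost every $(R_e(0),e_\omega(0))\in SO(3)\times\mathbb R^3$ leads to $x_0$. Indeed, the $z$ component of $a$ is zero, so Fubini's theorem applies within each slice $z=\mathrm{const}$, and $\Phi_{-n}$ maps slices diffeomorphically onto slices.
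\end{remark}

\section{Conclusion and Future Work} \label{sec:conclusion}
The stability theorem of \cite{raj} follows, for all positive gains, from the inequality $\dot V\le-c\norm y^2$. The function $V$ gives convergence and local stability. Its Hessian shows that the undesired equilibria attract a null set, and thereby replaces both the eigenvalue analysis and the stable manifold theorem. Overdamping and a fast inner loop are not needed for stability.

Like the original theorem, the result concerns the nominal model with constant inertia. Extending the argument to the swivel dependent inertia of the physical vehicle is left for future work.

\end{document}
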